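\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{cor}[theor]{Corollary}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{assumption}[theor]{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{A sharp reduction of single-index estimating equation models to their pseudo-likelihood models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-maximum likelihood treats a response with specified conditional mean and variance as if it came from a linear exponential family. We determine when this fiction can be made true in single-index regression. The conditional law of the response is otherwise unknown and may vary arbitrarily with the covariates. We construct a randomization that turns $n$ such observations into $(1-o(1))n$ observations that are close, in total variation, to an exponential family sample with the same index, link and design. Every procedure for the exponential family model then applies to the estimating equation model with the same bounded risk. With $d$ covariates, a link of smoothness $s$ and $q>2$ bounded conditional moments, such a randomization exists if and only if
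\[
s>\max\left\{\frac{q-1}{2(q-2)},\ \frac{d(q-1)}{(d+1)(q-1)-2}\right\}.
\]
When this fails and $s\geq1$, the number of exponential family observations that can be produced is $n^{\gamma+o(1)}$, where $\gamma=4s(q-1)/(2sq+q-1)$. The last result includes $q=2$, where no moment is restricted beyond the mean and the variance.
\end{abstract}

\section{Introduction}

This paper deals with regression models that specify the first two conditional moments of a response and leave the rest of its law free. They are commonly analyzed with the likelihood of a linear exponential family (LEF) having those two moments. The justification, due to Wedderburn (1974) and Gouri\'eroux, Monfort and Trognon (1984), is that the resulting estimator has the limit law it would have if that likelihood were correct.

To fix ideas, take the count data model of Hristache, Li and Patilea (2016). Conditionally on covariates $Z\in\mathbb R^d$ and on an unobserved factor $\varepsilon$, the response $Y$ is Poisson with mean $r(Z^T\theta)\varepsilon$. The index $\theta$ and the link $r$ are unknown. Of $\varepsilon$ one knows only that it has conditional mean one and conditional variance $\alpha$. Thus
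\begin{equation}\label{nb}
E(Y\mid Z)=r(Z^T\theta),\qquad \Var(Y\mid Z)=r(Z^T\theta)\,[1+\alpha r(Z^T\theta)].
\end{equation}
These authors maximize a Negative Binomial pseudo-likelihood jointly in the index and in the bandwidth of a kernel smoother, extending H\"ardle, Hall and Ichimura (1993). They find the limit behavior of the index estimator, of the bandwidth and of the link estimator. All three limits are the ones that Negative Binomial data would give.

Results of this type are proved one statistic at a time. Confidence bands, specification tests, adaptive smoothers and posterior distributions each need a new argument. We ask whether there is a reason that covers all procedures at once. \emph{Can a sample satisfying (\ref{nb}) be transformed, without knowledge of its law and with a negligible loss of sample size, into a Negative Binomial sample with the same $\theta$ and $r$?}

Our first contribution is a necessary and sufficient condition, displayed in the abstract, for the answer to be positive. It holds for general variance functions. For a link with two derivatives it requires more than $7/3$ conditional moments. With four moments it requires smoothness greater than $3d/(3d+1)$. In particular the number of covariates matters for links rougher than Lipschitz, although the regression depends on one index only.

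A second contribution is the exact exponent of the loss when the condition fails and the link is at least Lipschitz. For instance, if no moment of order greater than two is restricted and the link has two derivatives, then $n$ observations can be turned into $n^{8/9+o(1)}$ Negative Binomial observations and no more.

The closest earlier results belong to the theory of asymptotic equivalence (Le Cam (1986), Brown and Low (1996)). Grama and Nussbaum (1998, 2002) proved that univariate regression in a \emph{known} regular family is equivalent to a Gaussian experiment for smoothness above $1/2$. See Rei\ss\ (2008) for multivariate regression and Jirak, Meister and Rohde (2026) for additive regression. Cai and Zhou (2009) allow an unknown error density, common to all observations and symmetric, and show that local medians are equivalent to Gaussian data for smoothness above $3/4$. In (\ref{nb}) the errors are discrete and skewed, and their law may change with $Z$ in any measurable way. They can then be neither coupled through a known quantile function nor summarized by medians. The source of the difficulty is also different: the boundary we find is set by rare large responses, which can conceal a perturbation of the regression.

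Section \ref{model} defines the problem and describes the construction. The results are stated in section \ref{results}. Section \ref{twostep} treats an unknown dispersion parameter, and section \ref{concl} concludes. The assumptions and the proofs of the theorems are in the Appendix.

\section{Randomization into the pseudo-model}\label{model}

We observe $n$ independent copies of $(Y,Z)\in\mathbb R\times\mathbb R^d$, $d\ge2$, with law $P$ such that
\begin{equation}\label{sim}
E(Y\mid Z)=m(Z)=r(Z^T\theta),\qquad \Var(Y\mid Z)=g(m(Z)).
\end{equation}
The function $g$ is known until section \ref{twostep}. We write $\mathcal P(s,q)$ for the class of such laws with a link of H\"older smoothness $s>0$ and with $E(|Y|^q\mid Z)$ bounded, $q\geq 2$. The density of $Z$ is unknown and need not be continuous. Appendix \ref{assu} gives the precise definition.

\subsection{Working families}

The pseudo-likelihood is built from a family
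\begin{equation}\label{fam}
Q_\mu(dy)=\exp[\eta(\mu)y-\Psi(\eta(\mu))]\,\nu(dy),\qquad
\eta'(\mu)^2\,\Psi''(\eta(\mu))=1/g(\mu).
\end{equation}
The second relation says that its Fisher information is $1/g$. We cover two cases.
\begin{itemize}
\item[(a)] $Q_\mu$ is a LEF with mean $\mu$ and variance $g(\mu)$, such as the Poisson, Negative Binomial, gamma or normal family.
\item[(b)] $g$ is any positive real analytic function and $Q_\mu=N(\eta(\mu),1)$ with $\eta'=g^{-1/2}$. This choice is available when no LEF has variance function $g$.
\end{itemize}
Let $Q_P$ be the law under which $Z$ is distributed as under $P$ and $Y$ given $Z$ has law $Q_{m(Z)}$. We call $\{Q_P:P\in\mathcal P(s,q)\}$ the \emph{pseudo-model}.

\subsection{The randomization problem}

A randomization is a Markov kernel $\mathcal K$ from samples of size $n$ to samples of size $N$. It may depend on the class $\mathcal P(s,q)$ but not on $P$. We study the deficiency
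\begin{equation}\label{def}
\Delta(n,N)=\inf_{\mathcal K}\ \sup_{P\in\mathcal P(s,q)}\ \big\|\mathcal KP^n-Q_P^N\big\|_{TV}.
\end{equation}
It is nondecreasing in $N$. Sample sizes are rounded down throughout.

\subsection{Methodology}

We cut the support of $Z$ into cells on which $m$ is nearly polynomial. In each cell we produce a Gaussian vector centered at the polynomial coefficients, and from it the new responses. The number of cells can be almost $n$, so the error allowed in each cell is far smaller than the error of the central limit theorem.

The basic observation is that, for independent vectors $W_1,\dots,W_R$, the expectation of
\[
e^{-|t|^2/2}\prod_{l=1}^R\big(1+it^TW_l/\Gamma\big)
\]
depends on their laws only through their means. Suppose these means equal $b$ and $\Gamma$ is an independent gamma variable of shape $R+1$. The expectation of the product is then exactly the Taylor polynomial of degree $R$ of $e^{it^Tb}$. Fourier inversion gives a \emph{signed} kernel whose output is almost exactly $N(b,I)$, whatever the higher moments are. We show by a contour shift that this kernel is positive outside a negligible set, provided the average of the $W_l$ has covariance strictly below $I$.

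Such products are the device of McLeish (1974) for the martingale central limit theorem. Turning a signed kernel into a Markov kernel is the approach of Lou, Bresler and Pananjady (2025), who start from a Gaussian observation. Our second step, from the Gaussian vector to the responses, is a local version of their construction in which the loss of information is arbitrarily small.

The boundary can be anticipated as follows. With $J$ cells, the construction tolerates responses of size about $(n/J)^{1/2}$. Clipping at that level creates a bias $(n/J)^{-(q-1)/2}$, which is negligible when $J\ll n^{(q-2)/(q-1)}$. On the other hand, the link must be resolved at scale $n^{-1/(2s)}$, while the index is known only up to $n^{-1/2}$. This takes
\[
J\approx n^{1/(2s)}\max\{1,\ n^{1/(2s)-1/2}\}^{d-1}
\]
cells. Our converse shows that no kernel does better, even one that combines all the cells.

\section{Asymptotic results}\label{results}

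Define
\begin{equation}\label{sstar}
s_*=\max\left\{\frac{q-1}{2(q-2)},\ \frac{d(q-1)}{(d+1)(q-1)-2}\right\},
\end{equation}
with $s_*=\infty$ if $q=2$. For $q\le3$ the maximum is the first term and $s_*\geq1$. For $q>3$ it is the second term and $d/(d+1)<s_*<1$.

\begin{theor}\label{main}
Let the assumptions of Appendix \ref{assu} hold and let $0<\epsilon<1$.
\begin{itemize}
\item[(i)] If $s>s_*$, then $\Delta(n,(1-\epsilon)n)=O(n^{-c})$ for some $c>0$. The randomization keeps $Z_1,\dots,Z_N$ and replaces only the responses. More generally, if the variance condition is weakened to $\Var(Y\mid Z)\le\phi\, g(m(Z))$ with a given $\phi\ge1$, the same holds for $N=(1-\epsilon)n/\phi$.
\item[(ii)] If $s\le s_*$, then $\liminf_n\Delta(n,\epsilon n)>0$.
\end{itemize}
\end{theor}

By a diagonal argument, $\epsilon$ in (i) may tend to zero slowly with the deficiency still tending to zero. There is thus no intermediate regime: either almost the whole sample can be converted, or no fixed fraction of it can. The version with $\phi$ covers variances proportional to a given function, as in Cui, H\"ardle and Zhu (2011). For example, $n$ counts with variance $\phi m(Z)$ yield almost $n/\phi$ Poisson counts.

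The next result gives the size of the loss below the boundary.

\begin{theor}\label{rate}
Let the assumptions of Appendix \ref{assu} hold, with $q\geq2$ and $1\le s\le s_*$. Put
\[
\gamma=\frac{4s(q-1)}{2sq+q-1}\le1 .
\]
Then $\Delta(n,n^{\gamma'})\to0$ for every $0<\gamma'<\gamma$, and $\liminf_n\Delta(n,\epsilon n^\gamma)>0$ for every $\epsilon>0$.
\end{theor}

When $Q_\mu$ is a family of count distributions, both lower bounds are proved with count responses only.

To state the consequence for inference, consider a loss with values in $[0,1]$ that depends on the action, on $m$ and on the law of $Z$. The loss and the action space may change with $n$. Let $\mathfrak R(k)$ and $\mathfrak R^Q(k)$ be the minimax risks with $k$ observations over $\mathcal P(s,q)$ and over the pseudo-model.

\begin{cor}\label{transfer}
Under the conditions of Theorem \ref{main}(i), let $N=(1-\epsilon)n$. Any procedure applied to the randomized sample has risk at $P$ within $Cn^{-c}$ of its risk with $N$ observations from $Q_P$. The constants do not depend on $P$, on the procedure or on the loss. In case (a),
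\[
\mathfrak R^Q(n)\ \le\ \mathfrak R(n)\ \le\ \mathfrak R^Q((1-\epsilon)n)+Cn^{-c}.
\]
\end{cor}

\begin{proof}
Expectations of a function with values in $[0,1]$ differ by at most the total variation distance. This gives the first claim and the upper bound. The lower bound holds because in case (a) the pseudo-model is contained in $\mathcal P(s,q)$.
\end{proof}

For instance, a confidence band or a test calibrated under the Negative Binomial likelihood keeps its coverage, level and power uniformly over the estimating equation model. The law of any bandwidth selector is preserved in the same way.

\medskip
\emph{Remark 1.} In case (a), the ratio $N/n$ cannot have a limit greater than one, and the LEF cannot be replaced in Theorem \ref{main}(i) by a regular family with larger Fisher information. Either change would give, in a one-parameter submodel of the pseudo-model, a regular estimator with variance below the information bound.

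\medskip
\emph{Remark 2.} If $m$ is an arbitrary $s$-smooth function of $d$ variables, the boundary becomes $s>d(q-1)/(2(q-2))$. For sufficiency, apply Lemma \ref{cells} to the subdivision of the support into about $k^d$ cells described in the proof of Lemma \ref{part}, with $k$ a power of $n$ strictly between $n^{1/(2s)}$ and $n^{(q-2)/(d(q-1))}$. For necessity, take $s$ at the boundary and use bumps on $J\asymp N^{d/(2s)}$ cubes in Part II of Appendix \ref{proofs}.

\medskip
\emph{Remark 3.} The lower bounds concern one transformation that serves all procedures. They do not say that a particular estimator fails below $s_*$, or that the minimax risks differ there for a particular loss.

\section{Two-step randomization with a nuisance parameter}\label{twostep}

Suppose now that the variance function is $g(\mu,\alpha_0)$, with $\alpha_0$ unknown in a given compact subinterval of $(0,\infty)$. We take the two examples of Hristache, Li and Patilea (2016): the Negative Binomial family, $g(\mu,\alpha)=\mu(1+\alpha\mu)$, and the gamma family, $g(\mu,\alpha)=\mu^2/\alpha$.

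\medskip
\textbf{STEP 1.} Set aside the last $\sqrt n$ observations. On one half of them compute a regression histogram $\widehat m$ with slowly shrinking cells, projected on the range allowed for $m$. On the other half solve $\sum_i[(Y_i-\widehat m(Z_i))^2-g(\widehat m(Z_i),\alpha)]=0$. Let $\widetilde\alpha$ be the solution projected on the parameter interval.

\medskip
\textbf{STEP 2.} Fix $\phi>1$ with $(1-\epsilon)\phi<1$. Apply the randomization of Theorem \ref{main}(i) to the other observations, with this $\phi$, with $N=(1-\epsilon)n$ and with the working family of parameter $\widetilde\alpha$.

\begin{cor}
Let $s>s_*$. Uniformly in $P$ and $\alpha_0$, we have $\widetilde\alpha-\alpha_0=o_P(1)$. Moreover, the conditional law of the output given $\widetilde\alpha$ is at total variation distance $o_P(1)$ from that of $N$ observations from the pseudo-model with the true design, index and link and with dispersion $\widetilde\alpha$.
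\end{cor}

\begin{proof}
The regressions are equicontinuous, so $\widehat m$ is uniformly consistent in $L^2$. Since $q>2$, the variable $Y^2$ is uniformly integrable over the class, and the law of large numbers gives the first claim. Hence $g(\cdot,\alpha_0)\le\phi g(\cdot,\widetilde\alpha)$ on the range of $m$ with probability tending to one. On this event apply Theorem \ref{main}(i), conditionally on Step 1. Its proof uses the family only through bounds on $g$, $1/g$ and the holomorphic extensions of $\eta$ and $\Psi$ near compact intervals. These bounds are uniform in $\alpha$.
\end{proof}

As in the two-step pseudo-likelihood method, no rate is required of $\widetilde\alpha$. The output is meant for inference on the regression, since its dispersion is $\widetilde\alpha$ and not $\alpha_0$.

\section{Conclusion}\label{concl}

We have characterized the smoothness and moment classes for which a single-index model with specified mean and variance can be reduced, at negligible cost, to the model behind its pseudo-likelihood. In that range the exponential family is least favorable for every bounded decision problem about the regression. Outside it we have found the exponent of the cost for $s\ge1$. The exponent for $s<1$ is not determined here. The randomization is a theoretical device, and we have made no attempt to tune it for samples of moderate size.

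\appendix

\section{Appendix: Assumptions}\label{assu}

Fix a convex body $\mathcal Z$ in the unit ball of $\mathbb R^d$, a nondegenerate compact interval $\mathcal R$ and a constant $\Lambda$.

\begin{assumption}\label{a1}
On an open interval containing $\mathcal R$, the family (\ref{fam}) is of type (a) or (b). In case (a), $\eta(\mu)$ is interior to the natural parameter space and $\nu$ has at least three support points.
\end{assumption}

In both cases $\eta$, $\Psi$ and $g$ are real analytic. The mean $\bar y(\mu)=\Psi'(\eta(\mu))$ of $Q_\mu$ has a positive derivative. Binary responses are excluded because their pseudo-likelihood is already their likelihood.

The class $\mathcal P(s,q)$ consists of all laws satisfying (\ref{sim}) and the next three assumptions.

\begin{assumption}\label{a2}
$Z$ takes values in $\mathcal Z$, where it has a density between $1/\Lambda$ and $\Lambda$.
\end{assumption}

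\begin{assumption}\label{a3}
$|\theta|=1$ and $r$ maps $[-1,1]$ into $\mathcal R$. The derivatives of $r$ up to order $\lceil s\rceil-1$ are bounded by $\Lambda$, and the last of them is H\"older with exponent $s+1-\lceil s\rceil$ and constant $\Lambda$. Moreover $\osc_{\mathcal Z}m:=\max_{\mathcal Z}m-\min_{\mathcal Z}m\ge1/\Lambda$.
\end{assumption}

\begin{assumption}\label{a4}
$E(|Y|^q\mid Z)\le\Lambda$.
\end{assumption}

We take $\Lambda$ larger than a constant depending on $s$, $q$, $\mathcal Z$, $\mathcal R$ and the working family. In particular, Assumption \ref{a4} follows from (\ref{sim}) when $q=2$, and in case (a) it holds in the pseudo-model.

\section{Appendix: Technical lemmas}

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $P$ or on the cell considered. We write $[x]_B=\max(-B,\min(x,B))$. Two laws are \emph{within} $\delta$ if their total variation distance is at most $\delta$. The Hellinger distance, $d_H^2=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$, satisfies $d_H^2\le\chi^2$ and $d_H^2\le2\|P_1-P_2\|_{TV}$. By the Cauchy--Schwarz inequality,
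\begin{equation}\label{hell}
|E_1X-E_2X|\le d_H(P_1,P_2)\,(2E_1X^2+2E_2X^2)^{1/2}.
\end{equation}
We use John's (1948) theorem: every convex body in $\mathbb R^d$ has an affine image that contains the unit ball and is contained in the concentric ball of radius $d$.

We also use the following \emph{normalization}. Let $\mathsf k(\cdot\mid w)\ge0$ have mass at most $1+\delta$ for every $w$, and let $E\,\mathsf k(\cdot\mid W)$ be at $L^1$ distance at most $\delta$ from a probability density. Divide $\mathsf k$ by $1+\delta$ and put the missing mass at an arbitrary point. The result is a Markov kernel whose output is within $2\delta$ of that density.

In the first three lemmas the dimension $D$ and the number $\kappa\in(0,1)$ are fixed, $L$ is sufficiently large, and $\mathcal T=[-L^2,L^2]^D$.

\begin{lemma}\label{pos}
Fix $K\geq 1$. Let $\Omega$ be real symmetric with $K^{-1}I\preceq\Omega\preceq KI$, and let $a\in\mathbb R^D$ with $|a|\le KL$. Let $\varrho$ be holomorphic with $|\varrho|\le1/2$ on $\{\zeta\in\mathbb C^D:\max_k|\zeta_k|<2L^2\}$. Then
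\[
\Re\int_{\mathcal T}\exp\{-t^T\Omega t/2-it^Ta+\varrho(it)\}\,dt>0 .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\Omega^{-1}a$. The integrand is a positive constant times $F(it)$, where
\[
F(\zeta)=\exp\{(\zeta-\lambda)^T\Omega(\zeta-\lambda)/2+\varrho(\zeta)\}.
\]
By Cauchy's theorem, move the coordinates one after the other from $it_k$ to $\lambda_k+it_k$. On each connecting side some $|t_k|$ equals $L^2$, so there $|F|\le\exp\{CL^2-L^4/(2K)\}$. These sides contribute $o(1)$. What remains is $\int_{\mathcal T}e^{-t^T\Omega t/2}e^{\varrho(\lambda+it)}dt$. Its real part is bounded away from zero because $\Re e^{\varrho}\ge e^{-1/2}\cos(1/2)$.
\end{proof}

\begin{lemma}\label{gauss}
Let $R=\lceil L^{20}\rceil$. There is a Markov kernel from $(\mathbb R^D)^R$ to $\mathbb R^D$ with the following property. Let $W_1,\dots,W_R$ be independent with means $b_1,\dots,b_R$, and suppose that
\[
|W_l|\le L^2\sqrt R,\qquad |b_l|\le L,\qquad EW_lW_l^T\preceq(1-\kappa)RI .
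\]
Put $\bar b=R^{-1}\sum_lb_l$ and $\omega=\max_l|b_l-\bar b|$. Then the output is within $CL^D\omega^2+e^{-cL^2}$ of $N(\bar b,I)$.
\end{lemma}

\begin{proof}
For $u\in\mathcal U=[(1-\kappa/8)R,\,2R]$ put $w_l=W_l/u$, $w=\sum_lw_l$ and $\Sigma=\sum_lw_lw_l^T$. Define
\[
\Phi_u(\zeta)=e^{\zeta^T\zeta/2}\prod_{l}(1+\zeta^Tw_l),\qquad
\mathsf k_u(x)=(2\pi)^{-D}\int_{\mathbb R^D} e^{-it^Tx}\Phi_u(it)\,dt .
\]
Let $\mathsf k^0_u$ be the same integral restricted to $\mathcal T$. Both functions are real, and $\int\mathsf k_u=\Phi_u(0)=1$. Consider the events
\[
\mathcal G_1=\Big\{R^{-2}\sum_lW_lW_l^T\preceq(1-\kappa/2)I\Big\},\qquad
\mathcal G_2=\Big\{\Big|R^{-1}\sum_lW_l\Big|\le2L\Big\}.
\]
Hoeffding's inequality gives $P(\mathcal G_1^c)\le Ce^{-cR/L^8}\le Ce^{-cL^{12}}$. Bernstein's inequality gives $P(\mathcal G_2^c)\le e^{-cL^2}$. On $\mathcal G_1$ we have $\Sigma\preceq(1-\kappa/4)I$, and on $\mathcal G_2$ we have $|w|\le3L$.

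\emph{Size.} Since $|1+z|\le\exp(\Re z+|z|^2/2)$, for $\zeta=\lambda+it$ we have
\begin{equation}\label{size}
|e^{-\zeta^Tx}\Phi_u(\zeta)|\le\exp\{-\lambda^T(x-w)+\lambda^T(I+\Sigma)\lambda/2-t^T(I-\Sigma)t/2\}.
\end{equation}
Use this after shifting the contour to $\lambda=(x-w)/2$, and also with $\lambda=0$. On $\mathcal G_1$ we obtain
\begin{equation}\label{tail}
|\mathsf k_u(x)|\le Ce^{-|x-w|^2/4},\qquad |\mathsf k_u(x)-\mathsf k_u^0(x)|\le e^{-cL^4}.
\end{equation}
Outside $\mathcal G_1$ we still have $\|\Sigma\|\le CL^4$, so (\ref{size}) gives $|\mathsf k_u^0|\le e^{CL^8}$. Therefore
\begin{equation}\label{bad}
E\big[\,|\mathsf k_u^0(x)|\,1_{(\mathcal G_1\cap\mathcal G_2)^c}\big]\le e^{-cL^2}.
\end{equation}

\emph{Positivity.} On $\mathcal G_1$, for $|\zeta|\le CL^2$, we have $\max_l|\zeta^Tw_l|\le CL^4/\sqrt R$ and $\sum_l|\zeta^Tw_l|^3\le CL^8/\sqrt R\to0$. Expanding the logarithms,
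\[
e^{-\zeta^Tx}\Phi_u(\zeta)=\exp\{\zeta^T(I-\Sigma)\zeta/2-\zeta^T(x-w)+\varrho(\zeta)\},
\]
with $\varrho$ holomorphic and uniformly $o(1)$. By Lemma \ref{pos}, $\mathsf k_u^0(x)>0$ on $\mathcal G_1\cap\mathcal G_2$ for $|x|\le4L$. Hence
\[
\mathsf k(x\mid W)=1_{\mathcal G_1\cap\mathcal G_2}\,1_{\{|x|\le4L\}}\int_{\mathcal U}\mathsf k_u^0(x)\,\frac{u^Re^{-u}}{R!}\,du
\]
is nonnegative. By (\ref{tail}) its mass is at most $1+e^{-cL^2}$.

\emph{Expectation.} By (\ref{bad}) and independence, for $|x|\le4L$,
\[
E\,\mathsf k(x\mid W)=(2\pi)^{-D}\int_{\mathcal T}e^{-it^Tx-|t|^2/2}\psi(t)\,dt+O(e^{-cL^2}),
\]
where $\psi(t)=\int_{\mathcal U}\prod_l(u+it^Tb_l)\,e^{-u}du/R!$. Put $z=it^T\bar b$, so that $|z|\le CL^3$. Because $\sum_l(b_l-\bar b)=0$,
\[
\prod_l(u+it^Tb_l)=(u+z)^R\,\{1+O(L^4\omega^2/R)\}.
\]
Since $z$ is imaginary and $|z|^2/R\to0$, we also have $|u+z|^R\le2u^R$ on $\mathcal U$. Next,
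\[
\int_0^\infty(u+z)^R\,\frac{e^{-u}}{R!}\,du=\sum_{k\le R}\frac{z^k}{k!}=e^z+O(e^{-R}).
\]
The part of this integral outside $\mathcal U$ has modulus at most $e^{|z|}P(\Gamma-|z|\notin\mathcal U)\le e^{-cR}$, where $\Gamma$ is gamma with shape $R+1$. Thus $\psi(t)=e^{it^T\bar b}+O(\omega^2+e^{-cR})$ on $\mathcal T$. It follows that, on $\{|x|\le4L\}$, $E\,\mathsf k(x\mid W)$ differs from the $N(\bar b,I)$ density by $O(\omega^2+e^{-cL^2})$. This ball has volume $CL^D$, and its complement has $N(\bar b,I)$ probability at most $e^{-cL^2}$. Normalization ends the proof.
\end{proof}

\begin{lemma}\label{lef}
Let $\mu_1,\dots,\mu_k$, with $k\le e^L$, lie in a fixed compact part of the interval of Assumption \ref{a1}. Let $u_1,\dots,u_k\in\mathbb R^D$ satisfy
\[
\max_i|u_i|\le L^{-20},\qquad \mathcal J:=\sum_iu_iu_i^T/g(\mu_i)\preceq(1-\kappa)I .
\]
There is a Markov kernel that, for every $|b|\le L$, maps $N(b,I)$ to within $e^{-cL^2}$ of $\bigotimes_iQ_{\mu_i+u_i^Tb}$.
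\end{lemma}

\begin{proof}
Note that $\sum_i|u_i|^2\le C$ and $\sum_i|u_i|^3\le CL^{-20}$. For $v\in\mathbb C^D$ with $|v|\le CL^2$ put $\eta_i(v)=\eta(\mu_i+u_i^Tv)$ and
\[
F(v;y)=\exp\sum_i[\eta_i(v)y_i-\Psi(\eta_i(v))].
\]
This function is holomorphic in $v$, and its integral with respect to $\nu^k$ is one. Put $\xi_i=y_i-\bar y(\mu_i)$ and $S=\sum_i\eta'(\mu_i)\xi_iu_i$. Let $\mathcal Y$ be the set of $y$ such that
\[
|S|\le3L,\qquad\Big\|\sum_i\eta''(\mu_i)\xi_iu_iu_i^T\Big\|\le L^{-5},\qquad\max_i|\xi_i|\le L^2 .
\]
For $y\in\mathcal Y$, Taylor's formula and (\ref{fam}) give
\begin{equation}\label{lan}
F(v;y)=F(0;y)\exp\{v^TS-v^T\mathcal Jv/2+\varrho(v)\},\qquad|\varrho(v)|\le C/L,
\end{equation}
with $\varrho$ holomorphic.

Now let $v=x+it$ with $|x|\le2L$ and $t\in\mathcal T$. Let $\widetilde F$ be the product density with natural parameters $\Re\eta_i(v)$. Then
\begin{equation}\label{mod}
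|F(v;y)|=\widetilde F(y)\exp\sum_i[\Psi(\Re\eta_i(v))-\Re\Psi(\eta_i(v))]=\widetilde F(y)\,e^{t^T\mathcal Jt/2+o(1)}.
\end{equation}
Under $\widetilde F$ the $\xi_i$ are independent and uniformly subexponential, with means $\bar y'(\mu_i)u_i^Tx+O(L^4|u_i|^2)$. So $S$ has mean $\mathcal Jx+o(1)$, and the matrix in the definition of $\mathcal Y$ has mean $O(L^{-18})$. Bernstein's inequality and a union bound show that $\widetilde F$ gives mass at most $e^{-cL^2}$ to $\mathcal Y^c$. This applies in particular to the target density $F(b;\cdot)$.

With $\varphi$ the $N(0,I)$ density, define the real function
\[
\mathsf k(y\mid x)=1_{\{|x|\le2L\}}\,1_{\mathcal Y}(y)\int_{\mathcal T}F(x+it;y)\,\varphi(t)\,dt .
\]
It is nonnegative by (\ref{lan}) and Lemma \ref{pos}, used with $\Omega=I-\mathcal J$ and $a=\mathcal Jx-S$. Without the factor $1_{\mathcal Y}$ its integral in $y$ would be at most one. By (\ref{mod}) its mass is therefore at most $1+e^{-cL^2}$.

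Finally, integrate $\mathsf k(y\mid x)$ against $\varphi(x-b)$. The domain of $(x,t)$ contains the ball $|x-b|^2+|t|^2\le L^2$, and the weight $\varphi(x-b)\varphi(t)$ is radial about its center. By the mean value property, for $y\in\mathcal Y$ this ball contributes exactly $F(b;y)P(\chi^2_{2D}\le L^2)$. By (\ref{mod}) the rest contributes, in $L^1(\nu^k)$, at most
\[
C\iint_{|x-b|^2+|t|^2>L^2}e^{-|x-b|^2/2-\kappa|t|^2/2}\,dx\,dt\le e^{-cL^2}.
\]
Normalization ends the proof.
\end{proof}

The next lemma combines the two kernels. It does not use the index structure.

\begin{lemma}\label{cells}
Fix $\epsilon\in(0,1)$, $\phi\ge1$ and $c_0>0$. Let $N\le(1-\epsilon)n/\phi$ and $\rho=N/n$. Let $(A_j)$ be a nonrandom partition of $\mathcal Z$ into convex cells with $M_j:=N\vol(A_j)\ge n^{c_0}$. There is a kernel $\mathcal K$, keeping $Z_1,\dots,Z_N$, with the following property. Let $P$ satisfy Assumptions \ref{a2} and \ref{a4}, with $m$ valued in $\mathcal R$ and $\Var(Y\mid Z)\le\phi g(m(Z))$. Suppose that on $A_j$ the function $m$ differs by at most $e_j$ from a polynomial of degree less than $s$, and that
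\begin{equation}\label{cost}
\max_j\osc_{A_j}m\le n^{-c_0},\qquad\sum_j\big[M_je_j^2+\rho^{2q-2}M_j^{2-q}\big]\le n^{-c_0}.
\end{equation}
Then $\|\mathcal KP^n-Q_P^N\|_{TV}\le Cn^{-c}$.
\end{lemma}

\begin{proof}
Put $L=\ln n$, $\kappa=\epsilon/4$, $R=\lceil L^{20}\rceil$ and $R_0=\lceil\kappa R\rceil$. Form $R+R_0$ disjoint groups of $n_0=\lfloor n/(R+R_0)\rfloor$ observations. There are $O(n)$ cells, so errors of order $e^{-cL^2}$ can be summed over the cells.

\emph{The design.} Let $\mathcal V$ be the space of polynomials of degree less than $s$, and let $D$ be its dimension. John's theorem and the equivalence of norms on $\mathcal V$ give $\sup_{A_j}v^2\le CE[v(Z)^2\mid Z\in A_j]$ for $v\in\mathcal V$. Apply Bernstein's inequality to the entries of the Gram matrices in a basis orthonormal for this conditional law. Outside an event of probability $e^{-n^c}$, every sum $\sum_iv(Z_i)^21_{A_j}(Z_i)$ with $v\in\mathcal V$, taken over a group or over $\{1,\dots,N\}$, is within a factor $1\pm1/L$ of its expectation. We condition on such a design. The cells are then independent.

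\emph{Local estimates.} Fix a cell and drop the index $j$. Sums now run over observations in that cell. Choose a basis $x(\cdot)$ of $\mathcal V$ such that the vectors $x_i=x(Z_i)$ satisfy $\sum_{i\le N}x_ix_i^T=I$. Then $|x_i|^2\le C/M$, and the Gram matrix of group $l$ is $G_l=(n_0/N)(I+o(1))$. Let $x(\cdot)^Tb$ be the polynomial approximating $m$. Define
\[
B=\frac{\sqrt M}{\rho R},\qquad W_l=G_l^{-1}\sum_{i\in\text{group }l}x_i\,[Y_i]_B,\qquad\omega^2=M(e^2+B^{2-2q}),
\]
where $e$ stands for $e_j$. The summands of $W_l$ are bounded by $C$. Clipping changes the mean of $Y_i$ by at most $\Lambda B^{1-q}$ and does not increase its variance. Hence
\begin{equation}\label{wl}
|EW_l-b|\le C\omega,\qquad\Var(W_l)\preceq\{(1-\epsilon)(1+\kappa)+o(1)\}\,R\,\sup_Ag(m)\,I .
\end{equation}
By (\ref{cost}), $\sum_j\omega_j^2\le n^{-c}$.

\emph{Centering.} Let $\widehat b$ be the average of $W_l$ over the last $R_0$ groups. For any fixed $c'>0$, Bernstein's inequality gives $|\widehat b-b|\le c'L$ outside an event of probability $e^{-cL^2}$. Condition on these groups, and suppose that this bound holds in every cell. Put $\mu_i=x_i^T\widehat b$, so that $\mu_i-m(Z_i)\to0$ uniformly. Let $\tau^2=(1-\kappa)g(\mu_{i_0})$, where $i_0$ is the first index in the cell. Define
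\[
b'=(b-\widehat b)/\tau,\qquad u_i=\tau x_i,\qquad W_l'=(W_l-\widehat b)/\tau\quad(l\le R).
\]
For $c'$ small, $|b'|\le L/2$. Replace $W_l'$ by zero when its norm exceeds $L^2\sqrt R$. By Bernstein's inequality this changes its mean by at most $e^{-cL^2}$, and it can only decrease its second moment matrix. We have $(1-4\kappa)(1+\kappa)/(1-\kappa)\le1-2\kappa$. So by (\ref{wl}) the $W_l'$ satisfy the conditions of Lemma \ref{gauss} with $\kappa/2$ in place of $\kappa$. The $\mu_i$ and $u_i$, $i\le N$, satisfy those of Lemma \ref{lef} with the same constant.

\emph{The randomization.} Apply the kernel of Lemma \ref{gauss} and then that of Lemma \ref{lef}, independently in each cell. On the exceptional events where they are not defined, output arbitrary responses. After the first kernel, the joint law is within $\sum_j(CL^D\omega_j^2+e^{-cL^2})$ of $\bigotimes_jN(\bar b_j,I)$, where $|\bar b_j-b_j'|\le C\omega_j+e^{-cL^2}$. This product is within $(\sum_j|\bar b_j-b_j'|^2)^{1/2}\le Cn^{-c}$ of $\bigotimes_jN(b_j',I)$. Since $\mu_i+u_i^Tb'=x_i^Tb$, the second kernel gives a law within $Cn^{-c}$ of $\bigotimes_{i\le N}Q_{x_i^Tb}$, with the appropriate $b$ in each cell. The Kullback--Leibler divergence between this law and $\bigotimes_{i\le N}Q_{m(Z_i)}$ is at most $C\sum_jM_je_j^2$. Apply Pinsker's inequality and integrate over the conditioning variables.
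\end{proof}

To build the cells we need a preliminary index. The iteration below is the structural adaptation idea of Hristache, Juditsky and Spokoiny (2001), used here with a link that need not be differentiable.

\begin{lemma}\label{pilot}
Let $s>d/(d+1)$ and $\iota>0$. Under Assumptions \ref{a2}--\ref{a4}, there is a unit vector $\widehat\theta$, computed from the sample, such that $\min_\pm|\widehat\theta\pm\theta|\le n^{-1/2+\iota}$ with probability at least $1-Cn^{-c}$.
\end{lemma}

\begin{proof}
We may assume $s\le1$. The admissible regressions lie in a compact set of nonconstant continuous functions on $\mathcal Z$. For each such function $m$, there is a smooth $\psi$ with compact support in the interior of $\mathcal Z$ such that $\int m\nabla\psi\ne0$. By compactness, a fixed finite collection $(\psi_l)$ satisfies $\max_l|D_l|\ge c$ for all admissible $m$, where $D_l=\int m\nabla\psi_l\,dz$. Each $D_l$ is parallel to $\theta$, because $m$ is constant in the orthogonal directions. Given estimates of the $D_l$, normalizing the longest one estimates $\pm\theta$ with the same order of error.

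Choose $a\in(1/2,1)$ such that the affine function $F(u)=s\{a+(d-1)u\}/d$ satisfies $F(1/2)>1/2$. This is possible since $s>d/(d+1)$. Suppose that a unit vector with error at most $2\delta$ is available, where $\delta=n^{-u}$ and $0\le u<1/2$. Tile $\mathbb R^d$ with boxes of side $h=(\delta^{d-1}n^{-a})^{1/d}$ along that vector and of side $h/\delta$ in the other directions. The boxes have volume $n^{-a}$ and diameter tending to zero, and $z^T\theta$ varies by at most $Ch$ on each of them.

Take a fresh subsample of size $cn$. Outside an event of probability $e^{-n^c}$, every box $A$ that meets the support of some $\psi_l$ contains at least $cn^{1-a}$ of its points. Let $\bar Y_A$ be their mean response. Given the design, $\sum_A\bar Y_A\int_A\nabla\psi_l$ estimates $D_l$ with bias $O(h^s)=O(n^{-F(u)})$ and variance $O(1/n)$. By Chebyshev's inequality, with probability $1-O(n^{-c})$ the exponent $u$ can be replaced by any given number below $\min\{F(u),1/2\}$. The function $F(u)-u$ is bounded away from zero on $[0,1/2]$. Starting from $u=0$, a fixed number of steps therefore suffices.
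\end{proof}

\begin{lemma}\label{part}
Let $0<\beta<\min\{2s-1,(d+1)s-d\}$ and $n^{c_0}\le N\le n$. Let $\delta=n^{-1/2+\iota}$ with $\iota>0$ small enough. Every unit vector $\widehat\theta$ determines a partition of $\mathcal Z$ into convex cells $A_j$ with the following property. If $\min_\pm|\widehat\theta\pm\theta|\le\delta$, then $M_j=N\vol(A_j)$ and $h_j=\osc_{A_j}(z^T\theta)$ satisfy
\begin{equation}\label{partb}
\sum_jM_jh_j^{2s}+\sum_jM_j^{1-2s/\beta}\le Cn^{-c}.
\end{equation}
\end{lemma}

\begin{proof}
We first show how to subdivide a convex body $A$, given $k\ge1$. Put $A$ in the position of John's theorem, and take the Voronoi cells in $A$ of a maximal $1/k$-separated subset. They are convex and have diameter at most $2/k$. The cell of a point $z$ contains $z+(A-z)/(4dk)$. So each cell has volume at least $ck^{-d}\vol(A)$, and there are at most $Ck^d$ cells. The oscillation of a linear function on a cell is at most $1/k$ times its oscillation on $A$. These last three properties are affine invariant.

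Next we cut $\mathcal Z$ into slabs orthogonal to $\widehat\theta$. For a slab, let $H$ be its width and $M$ be $N$ times its volume. Starting from $\mathcal Z$, cut a slab into two of equal width whenever both halves satisfy $H\ge\delta$ and $MH^\beta\ge1$. Each half has at least $2^{-d}$ of the volume, since it contains the image of the slab under a homothety of ratio $1/2$. For a final slab put $k=(MH^\beta)^{1/(d+\beta)}\ge1$. The stopping rule implies that $H<2\delta$ or $k<2$. Also $cNH^d\le M\le CNH$. Hence every final slab has $H\le Cn^{-c}$.

Subdivide each final slab with its own $k$. On the slab, $z^T\theta$ varies by at most $H+2\delta\le3H$. Its cells therefore satisfy $h_j\le3H/k$ and $M_j\ge cMk^{-d}=c(H/k)^{-\beta}$. With $a=2s-\beta>1$, the slab contributes at most $CH^ak^{d-a}$ to (\ref{partb}).

The widths sum to at most $2$. So the slabs with $k<2$, and all slabs if $a\ge d$, contribute at most $C\max H^{a-1}\le Cn^{-c}$. If $a<d$, the other slabs have $H<2\delta$ and contribute at most
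\[
C\delta^{a-1}\big(n\delta^{1+\beta}\big)^{(d-a)/(d+\beta)} .
\]
At $\iota=0$ the exponent of $n$ in this bound is $\{d+\beta-(d+1)s\}/(d+\beta)<0$. It stays negative for small $\iota$.
\end{proof}

\section{Appendix: proofs of the main results}\label{proofs}

\subsection*{Part I: the upper bounds in Theorems \ref{main} and \ref{rate}}

In both theorems $s>d/(d+1)$. For Theorem \ref{rate} put $\epsilon=1/2$ and $\phi=1$. Compute $\widehat\theta$ of Lemma \ref{pilot} from the last $\epsilon n/2$ observations and form the partition of Lemma \ref{part}. Conditionally on $\widehat\theta$, apply Lemma \ref{cells} to the other observations, with $\epsilon/2$ in place of $\epsilon$.

By Taylor's formula we can take $e_j=Ch_j^s$. Since $1-2s/\beta<0$, the bound (\ref{partb}) implies $\min_jM_j\ge n^c$, and then $\max_jh_j\le n^{-c}$. So the only condition left to check is
\begin{equation}\label{left}
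\rho^{2q-2}\sum_jM_j^{2-q}\le Cn^{-c}.
\end{equation}

For Theorem \ref{main}(i) take $\beta=2s/(q-1)$. The condition on $\beta$ in Lemma \ref{part} is then exactly $s>s_*$. As $1-2s/\beta=2-q$, (\ref{left}) follows from (\ref{partb}).

For Theorem \ref{rate}, every $\beta\in(0,2s-1)$ is admissible because $s\ge1$. Since $s\le s_*$, we also have $\beta(q-1)<2s$. H\"older's inequality, (\ref{partb}) and $\sum_jM_j\le CN$ give $\sum_jM_j^{2-q}\le CN^{1-\beta(q-1)/(2s)}$. The left side of (\ref{left}) is therefore at most
\[
C\big(N^{\,2+1/(q-1)-\beta/(2s)}\,n^{-2}\big)^{q-1}.
\]
As $\beta\uparrow2s-1$, the exponent of $N$ tends to $q/(q-1)+1/(2s)=2/\gamma$. So (\ref{left}) holds for $N=n^{\gamma'}$ when $\beta$ is close enough to $2s-1$. \qed

\subsection*{A construction common to the lower bounds}

That a rare large value can offset a shift of the mean is the idea of Bahadur and Savage (1956). Here the offset must also preserve the variance, and it must follow a pattern that cannot be learned from the data.

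Let $Z$ be uniform on $\mathcal Z$. Let $r_0$ be a nonconstant affine map of $[-1,1]$ into the interior of $\mathcal R$, and put $m_0(z)=r_0(z_1)$ and $G(\mu)=\mu^2+g(\mu)$. Let $Q^\circ_\mu$ be $Q_\mu$ in case (a) and $N(\mu,g(\mu))$ in case (b). Take a bounded open interval containing three support points of these laws, and a basis dual to $1,y,y^2$ on it. This gives boundedly supported signed measures $\nu_0,\nu_1,\nu_2$ with
\[
\int y^k\nu_l(dy)=1_{\{k=l\}}\quad(0\le k,l\le2),\qquad|\nu_l|\le CQ^\circ_\mu\quad(\mu\in\mathcal R).
\]
For a large integer $x$, a small $p>0$ and a measurable function $m$ close to $m_0$, define conditional laws of $Y$ given $Z=z$ by
\begin{align*}
P_{0,z}&=Q^\circ_{m_0(z)}+p\sum_{k=1}^3\big(\delta_{kx}-\nu_0-kx\,\nu_1-k^2x^2\nu_2\big),\\
P_{m,z}&=P_{0,z}+[m-m_0](z)\,\nu_1+[G(m)-G(m_0)](z)\,\nu_2,\\
\widetilde P_{m,z}&=P_{m,z}-\sum_{k=1}^3b_k(z)\,\delta_{kx}.
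\end{align*}
Here $\delta_y$ is a point mass and the $b_k$ solve
\[
\sum_{k=1}^3b_k\,(1,\ kx,\ k^2x^2)=(0,\ m-m_0,\ G(m)-G(m_0)).
\]
Thus $|b_k|\le C_1|m-m_0|/x$ for a constant $C_1$. Write $P_0$, $P_m$ and $\widetilde P_m$ for the joint laws.

Suppose that $px^q\le c_1$ for a small enough constant $c_1$. Then $P_{0,z}\ge Q^\circ_{m_0(z)}/2$, and $P_0$ and $P_m$ are probability laws with conditional $q$th moments bounded by a constant. So is $\widetilde P_m$, provided $2C_1\|m-m_0\|_\infty\le px$. All three satisfy the variance condition. The regression is $m$ under $P_m$, but it is $m_0$ under both $P_0$ and $\widetilde P_m$. In particular \emph{$\widetilde P_m$ belongs to $\mathcal P(s,q)$ even if $m$ is neither smooth nor of single-index form.}

Call a response an \emph{outlier} if it lies in $\mathcal O=\{x,2x,3x\}$. The laws $P_m$ and $\widetilde P_m$ coincide outside $\mathcal O$. Moreover
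\begin{equation}\label{score}
\frac{dP_m}{dP_0}=1+(m-m_0)\,\ell+O(\|m-m_0\|_\infty^2),\qquad
\ell(y,z)=\frac{d[\nu_1+G'(m_0(z))\nu_2]}{dP_{0,z}}(y).
\end{equation}
The function $\ell$ is bounded and has conditional mean zero under $P_0$.

Now let $N\le n$ and $J\to\infty$ satisfy, for some $c_2>0$,
\begin{equation}\label{crit}
J\le\min(N,n^{1-c}),\qquad N^{q/(q-1)}J\ge c_2n^2 .
\end{equation}
Let $A_1,\dots,A_J$ be disjoint sets, each of probability at most $C/J$, and let $0\le\psi_j\le1_{A_j}$. For constants $\lambda,t\in(0,1)$ and signs $\sigma\in\{-1,1\}^J$ put
\[
a=\frac t{\sqrt N},\qquad p=\frac{\lambda t\sqrt J}n,\qquad x=\lceil2C_1a/p\rceil,\qquad m_\sigma=m_0+a\sum_j\sigma_j\psi_j .
\]
Then $x$ grows at least like a power of $n$. By (\ref{crit}),
\[
px^q\le Ca^qp^{1-q}\le C\,t\,(\lambda^2c_2)^{(1-q)/2}.
\]
Given $\lambda$ and $c_2$, we fix $t$ so small that this is at most $c_1$. The constants $C$ below do not depend on $\lambda$, $t$ or $c_2$.

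Note that $a^2\le Cp^2x^2\le Cp$. As $Q^\circ_\mu$ has exponential tails, an outlier has conditional probability at most $Cp$ under all the laws above. The number $n_{\mathcal O}$ of outliers in the sample therefore satisfies
\begin{equation}\label{nout}
(En_{\mathcal O}^2)^{1/2}/\sqrt J\le C\lambda t+o(1).
\end{equation}

\begin{lemma}\label{chi}
Let $\sigma$ be uniform. The mixture of the laws $P_{m_\sigma}^n$, and the mixture of the laws $\widetilde P_{m_\sigma}^n$, each have $\chi^2$ divergence at most $C\lambda^2t^2+o(1)$ from $P_0^n$.
\end{lemma}

\begin{proof}
In both cases the density of one observation with respect to $P_0$ has the form $1+f_0+\sum_j\sigma_jf_j$. All these functions have mean zero, and
\[
|f_j|\le C(a+1_{\mathcal O})1_{A_j}\quad(j\geq1),\qquad|f_0|\le Ca(a+1_{\mathcal O}).
\]
Hence, in $L^2(P_0)$, $\|f_0\|^2\le Ca^2p$, while $\|f_j\|^2$ and $|\langle f_0,f_j\rangle|$ are at most $Cp/J$. Let $\sigma'$ be an independent copy of $\sigma$. Then
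\[
1+\chi^2\le E\exp\Big\{n\|f_0\|^2+n\sum_j\big[(\sigma_j+\sigma_j')\langle f_0,f_j\rangle+\sigma_j\sigma_j'\|f_j\|^2\big]\Big\}.
\]
By Hoeffding's lemma this is at most $\exp\{Cna^2p+Cn^2p^2/J\}$. Finally $n^2p^2/J=\lambda^2t^2$ and $na^2p\le\sqrt J/N\to0$.
\end{proof}

In Parts II and III we suppose, for a contradiction, that along a subsequence there are kernels whose error in (\ref{def}) tends to zero. Let $\mathbb P$ and $\widetilde{\mathbb P}$ be the joint laws of $\sigma$, the data and the output when $\sigma$ is uniform and the data come from $P_{m_\sigma}$ and from $\widetilde P_{m_\sigma}$, respectively. Under both laws, given the data, the signs are independent of each other and of the output. For an output $(Y_i',Z_i')_{i\le N}$ and a constant $B$, define
\[
S(v)=\frac1{\sqrt N}\sum_{i\le N}v(Z_i')\,\frac{Y_i'-\bar y(m_0(Z_i'))}{\bar y'(m_0(Z_i'))},\qquad
S_j=\sqrt J\,S(\psi_j),\qquad T=\frac1{\sqrt J}\sum_j\sigma_j[S_j]_B .
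\]
Since $J\le N$, we have $ES_j^4\le C$ in the pseudo-model with regression $m_0$ or $m_\sigma$. All the $\widetilde P_{m_\sigma}$ have the same target $Q_{P_0}^N$. Consequently:
\begin{equation}\label{null}
\begin{minipage}{0.84\textwidth}
under $\widetilde{\mathbb P}$, the law of $T$ is within $o(1)$ of a symmetric law with variance at most $B^2$.
\end{minipage}
\end{equation}

\subsection*{Part II: the lower bound in Theorem \ref{rate}}

We may assume $\epsilon\le1$. Take $N=\epsilon n^\gamma$ and $J=\lceil N^{1/(2s)}\rceil$, so that (\ref{crit}) holds. Cut $[-1,1]$ into $J$ equal intervals, and let $A_j$ be the set where $z_1$ lies in the $j$th interval. Let $\psi_j$ be a fixed smooth bump in $z_1$, rescaled to that interval. Then $\sum_jE\psi_j(Z)^2\ge c$. Since $aJ^s\le C$, the laws $P_{m_\sigma}$ belong to $\mathcal P(s,q)$.

We first study $T$ when the output is an exact sample from the pseudo-model with regression $m_\sigma$, with $\sigma$ uniform. Without clipping, its mean would be $t\sum_jE\psi_j(Z)^2+o(1)$. Flipping $\sigma_j$ moves the law of the sample by at most $Ct/\sqrt J$ in Hellinger distance. Also $E(S_j-[S_j]_B)^2\le C/B^2$. So (\ref{hell}) gives
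\[
\big|E\,\sigma_j(S_j-[S_j]_B)\big|\le\frac{Ct}{B\sqrt J}.
\]
Fix $B$, independently of $\lambda$ and $t$, so large that $ct\le ET\le Ct$ for large $n$. The Efron--Stein inequality gives $\Var(T\mid\sigma)\le C$. The variable $E(T\mid\sigma)$ is a sum of $J$ independent terms bounded by $B/\sqrt J$. Hence $ET^2\le C$.

Put $F=[T]_U$ for a constant $U$. By the assumed accuracy of the kernels and by (\ref{null}), for large $n$,
\begin{equation}\label{gap}
\mathbb EF\ge ct-C/U-o(1),\qquad\widetilde{\mathbb E}F=o(1),\qquad\mathbb EF^2+\widetilde{\mathbb E}F^2\le C,
\end{equation}
with $C$ independent of $U$.

Define a third law $\mathbb P'$ as follows. Draw the data and the output as under $\mathbb P$, then draw $\sigma$ from its $\widetilde{\mathbb P}$-posterior given the data. The two posteriors of $\sigma_j$ coincide when $A_j$ contains no outlier. So $\mathbb P$ and $\mathbb P'$ can be coupled with values of $F$ that differ by at most $2Bn_{\mathcal O}/\sqrt J$. By (\ref{nout}), $|\mathbb EF-\mathbb E'F|\le C\lambda t+o(1)$ and $\mathbb E'F^2\le C$.

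The laws $\mathbb P'$ and $\widetilde{\mathbb P}$ differ only in the marginal of the data. By Lemma \ref{chi}, $d_H(\mathbb P',\widetilde{\mathbb P})\le C\lambda t+o(1)$. Then (\ref{hell}) gives $|\mathbb E'F-\widetilde{\mathbb E}F|\le C\lambda t+o(1)$. Together with (\ref{gap}) this yields $ct\le C\lambda t+C/U$. That is false when $\lambda$ is small and $U$ is then taken large. \qed

\subsection*{Part III: proof of Theorem \ref{main}(ii)}

The class $\mathcal P(s,q)$ grows as $s$ decreases, up to a change of $\Lambda$. For $2<q\le3$ the result is therefore Part II with $s=s_*$ and $\gamma=1$. For $q=2$ it follows from Part II with smoothness $\max(s,1)$ and from monotonicity in $N$. It remains to treat $q>3$, $s=s_*<1$ and $N=\epsilon n$.

The cells will now be boxes, and $m_\sigma$ will no longer be a single-index function. We show that a kernel which responds correctly to every single-index perturbation must also respond to $m_\sigma$.

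Let $U\geq1$ be a large constant. Put
\[
K=n^{1/(2s)},\qquad K'=U^{-4}K/\sqrt n\to\infty,\qquad H=\operatorname{diag}(K,K',\dots,K').
\]
For a shift $w\in[0,1)^d$, consider the boxes $H^{-1}(w+k+[0,1)^d)$, $k\in\mathbb Z^d$. At most $J=\lceil4^dKK'^{\,d-1}\rceil$ of them meet $\mathcal Z$. Call these $A_1,\dots,A_J$, adding empty sets if needed, and take $\psi_j=1_{A_j}$. At $s=s_*$ the number $J$ is of order $n^{(q-2)/(q-1)}$. So (\ref{crit}) holds, with $c_2$ depending on $U$ and $\epsilon$. Neither $J$ nor $P_0$ depends on $w$. The constants are chosen in the order $U$, $B$, $\lambda$, $t$, and the constants $C$ do not depend on any of them.

\emph{Response to one frequency.} Let the data have law $P_0^n$, and write $E_0$ for the expectation. By maximal coupling, construct a sample with law exactly $Q_{P_0}^N$ that equals the output with probability $1-o(1)$. Let $S^*$ denote the statistic $S$ computed from it. Define
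\[
X(v)=n^{-1/2}\sum_{i\le n}v(Z_i)\ell(Y_i,Z_i),\qquad\mathcal B(v)=E_0[S^*(v)X(v)] .
\]
Then $|\mathcal B(v)|\le C\|v\|_\infty^2$.

Let $\Xi=\{\xi\in\mathbb R^d:|\xi_1|\ge1/U,\ |\xi|\le U\}$. Write $c_\xi(z)=\cos(\xi^THz)$ and $s_\xi(z)=\sin(\xi^THz)$. For $\xi\in\Xi$ let $v$ be one of these two functions, and put
\[
\theta=\operatorname{sign}(\xi_1)\,H\xi/|H\xi|,\qquad m(z)=r_0(z^T\theta)+U^{-1}n^{-1/2}v(z).
\]
This is a single-index function. Its link has bounded H\"older norm because $U^{-1}n^{-1/2}(UK)^s\le1$. So $P_m\in\mathcal P(s,q)$. Moreover $|\theta-(1,0,\dots,0)^T|\le CU^{-2}n^{-1/2}$, whence $\sqrt n(m-m_0)=v/U+O(U^{-2})$.

Let $\mathcal L=dP_m^n/dP_0^n$. Expand this product using (\ref{score}). The terms of degree two and higher are orthogonal, and their total second moment is $O(U^{-4})$. Hence $E_0(\mathcal L-1-X(v)/U)^2\le CU^{-4}$ for large $n$, and
\begin{equation}\label{resp1}
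E_0[S^*(v)\mathcal L]=\mathcal B(v)/U+O(U^{-2}).
\end{equation}
Under the measure tilted by $\mathcal L$, the data have law $P_m^n$. The coupled sample still equals the output with probability $1-o(1)$, since $E_0\mathcal L^2\le C$. Its law is therefore within $o(1)$ of $Q_{P_m}^N$. Also $E_0[S^*(v)^2\mathcal L]\le C$, by the Cauchy--Schwarz inequality. So (\ref{hell}) gives
\begin{equation}\label{resp2}
E_0[S^*(v)\mathcal L]=\sqrt\epsilon\,E[v(Z)^2]/U+O(U^{-2})+o(1).
\end{equation}
Comparing (\ref{resp1}) with (\ref{resp2}), we find that uniformly in $\xi\in\Xi$,
\begin{equation}\label{freq}
\mathcal B(c_\xi)+\mathcal B(s_\xi)=\sqrt\epsilon+O(1/U)+o(1).
\end{equation}

\emph{From frequencies to boxes.} If $w$ is uniform, two points $z,z'$ fall in the same box with probability
\[
\prod_{k=1}^d\big(1-|[H(z-z')]_k|\big)_+=\int[c_\xi(z)c_\xi(z')+s_\xi(z)s_\xi(z')]\,\Pi(d\xi),
\]
where $\Pi$ is the product of $d$ copies of the Fej\'er density $(1-\cos u)/(\pi u^2)$. Apply this to every pair formed by an output point and a data point. By (\ref{freq}),
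\[
\int\sum_j\mathcal B(1_{A_j})\,dw=\int[\mathcal B(c_\xi)+\mathcal B(s_\xi)]\,\Pi(d\xi)\ge\sqrt\epsilon-C/U-C\,\Pi(\Xi^c)-o(1).
\]
Fix $U$ so large that the right side eventually exceeds $\sqrt\epsilon/2$. For each $n$, fix a shift with $\sum_j\mathcal B(1_{A_j})\ge\sqrt\epsilon/2$.

Put $X_j=\sqrt JX(1_{A_j})$ and $V=J^{-1}\sum_j[S_j]_BX_j$. The $X_j$ have bounded second moments under $P_0^n$ and under $\widetilde{\mathbb P}$. In $\sum_j\mathcal B(1_{A_j})=J^{-1}\sum_jE_0[S_j^*X_j]$, clipping the $S_j^*$ costs at most $C/B$. Returning then to the actual output costs $o(1)$. Fix $B$ so large that $E_0V\ge\sqrt\epsilon/4$ for large $n$. Since $E_0V^2\le CB^2$, Lemma \ref{chi} and the Cauchy--Schwarz inequality give
\begin{equation}\label{vv}
\widetilde{\mathbb E}V\ge\sqrt\epsilon/4-CB\lambda t-o(1).
\end{equation}

\emph{The contradiction.} Let $\pi_j=\widetilde{\mathbb E}(\sigma_j\mid\text{data})$. It is the hyperbolic tangent of half the log-likelihood ratio of the observations in $A_j$. Let $n_j$ be their number, let $o_j$ be the number of outliers among them, and put $t'=t\sqrt{n/N}$. By (\ref{score}),
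\begin{equation}\label{post}
\big|\pi_j-\tanh(t'X_j/\sqrt J)\big|\le Ca^2n_j+2o_j .
\end{equation}
We have $|\tanh u-u|\le u^2$ and $a^2n=t'^2$. Using (\ref{nout}) and (\ref{vv}), and allowing $C$ to depend on $\epsilon$,
\[
\widetilde{\mathbb E}T=\frac1{\sqrt J}\sum_j\widetilde{\mathbb E}\big([S_j]_B\,\pi_j\big)\ge t'\,\widetilde{\mathbb E}V-CB\lambda t-o(1)\ge\frac t4-CB\lambda t-o(1).
\]
For small $\lambda$ this is bounded away from zero.

On the other hand, the conditional independence of the signs gives
\[
\widetilde{\mathbb E}T^2\le B^2+B^2\,\widetilde{\mathbb E}\Big(J^{-1/2}\sum_j|\pi_j|\Big)^2 .
\]
This is bounded in $n$, by (\ref{post}), (\ref{nout}) and $|\tanh u|\le|u|$. Then (\ref{null}) and (\ref{hell}) imply $\widetilde{\mathbb E}T\to0$, a contradiction. \qed

\bigskip
\begin{center}REFERENCES\end{center}
{\footnotesize
\begin{description}
\item \textsc{Bahadur, R.R. and Savage, L.J.} (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textsl{Ann. Math. Statist.}, \textbf{27}, 1115--1122.
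\item \textsc{Brown, L.D. and Low, M.G.} (1996). Asymptotic equivalence of nonparametric regression and white noise. \textsl{Ann. Statist.}, \textbf{24}, 2384--2398.
\item \textsc{Cai, T.T. and Zhou, H.H.} (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. \textsl{Ann. Statist.}, \textbf{37}, 3204--3235.
\item \textsc{Cui, X., H\"ardle, W. and Zhu, L.} (2011). The EFM approach for single-index models. \textsl{Ann. Statist.}, \textbf{39}, 1658--1688.
\item \textsc{Gouri\'eroux, C., Monfort, A. and Trognon, A.} (1984). Pseudo maximum likelihood methods: theory. \textsl{Econometrica}, \textbf{52}, 681--700.
\item \textsc{Grama, I. and Nussbaum, M.} (1998). Asymptotic equivalence for nonparametric generalized linear models. \textsl{Probab. Theory Related Fields}, \textbf{111}, 167--214.
\item \textsc{Grama, I. and Nussbaum, M.} (2002). Asymptotic equivalence for nonparametric regression. \textsl{Math. Methods Statist.}, \textbf{11}, 1--36.
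\item \textsc{H\"ardle, W., Hall, P. and Ichimura, H.} (1993). Optimal smoothing in single-index models. \textsl{Ann. Statist.}, \textbf{21}, 157--178.
\item \textsc{Hristache, M., Juditsky, A. and Spokoiny, V.} (2001). Direct estimation of the index coefficient in a single-index model. \textsl{Ann. Statist.}, \textbf{29}, 595--623.
\item \textsc{Hristache, M., Li, W. and Patilea, V.} (2016). A semiparametric single-index estimator for a class of estimating equation models. arXiv:1608.04244.
\item \textsc{Jirak, M., Meister, A. and Rohde, A.} (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\item \textsc{John, F.} (1948). Extremum problems with inequalities as subsidiary conditions, in \textit{Studies and Essays Presented to R. Courant on his 60th Birthday}, pp. 187--204. New York: Interscience.
\item \textsc{Le Cam, L.} (1986). \textit{Asymptotic Methods in Statistical Decision Theory}. New York: Springer.
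\item \textsc{Lou, M., Bresler, G. and Pananjady, A.} (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
\item \textsc{McLeish, D.L.} (1974). Dependent central limit theorems and invariance principles. \textsl{Ann. Probab.}, \textbf{2}, 620--628.
\item \textsc{Rei\ss, M.} (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \textsl{Ann. Statist.}, \textbf{36}, 1957--1982.
\item \textsc{Wedderburn, R.W.M.} (1974). Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. \textsl{Biometrika}, \textbf{61}, 439--447.
\end{description}
}

\end{document}
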